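\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bS}{\bar{\Sigma}}

\begin{document}

\title[Estimating a Random Gaussian Graphical Model]
{A Note on Estimating a Random Gaussian Graphical Model from Its Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60, 62, 82.}

\begin{abstract}
In Cai's random Gaussian graphical model, a random subgraph of a known graph
$G$ interacts with Gaussian node attributes. We ask how well the strength of
the interaction can be estimated from the edges of one network, with the
attributes hidden. On every finite graph, and on every compact interval of
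positive parameters, the minimax error has order $(1+J)^{-1/2}$. Here $J$ is
the sum over the edges of $G$ of the fourth power of a regularized biharmonic
distance. An explicit estimator attains this rate. On every locally finite
infinite graph, the limiting edge distributions with positive parameters are
all equivalent if $J<\infty$ and pairwise singular if $J=\infty$. The degree
sequence does not determine which case occurs. We also obtain a modified
logarithmic Sobolev inequality for the edges, in a range of parameters that
does not depend on the graph.
\end{abstract}

\maketitle

\section{Introduction}

Network data often consist of one set of observed links, with no record of the
node attributes that influenced them. Cai \cite{Cai} proposed a joint model for
links and attributes, called the random Gaussian graphical model. A finite
graph $G=(V,E)$ lists the possible links, and the edge variables
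$A\in\{0,1\}^E$ and the attributes $X\in\mathbb{R}^V$ have a density
proportional to
\[
\exp\Big\{-\frac{\alpha}{2}\sum_{i}x_i^2
-\frac{\beta}{2}\sum_{(i,j)\in E}a_{ij}(x_i-x_j)^2\Big\},
\qquad \alpha>0,\ \beta\ge0.
\]
The marginal distribution of $A$ depends only on $\theta=\beta/\alpha$. Cai
computed its one-edge conditional probabilities, proved the FKG inequality and,
with large-network inference in mind, constructed an infinite-volume limit.
Fitting the model to edge data is mentioned in \cite{Cai} but not studied. A
related distribution, with $\alpha=0$ and two positive edge weights, arises in
the theory of gradient fields (\cite{BK,Buchholz}).

In this note we determine on which graphs $\theta$ can be recovered from one
observation of $A$, and at what rate. Let $L$ be the Laplacian of $G$, let
$\mathbf{1}_i$ be the unit vector at node $i$, and put
\begin{equation}\label{eq:J}
J=J(G)=\sum_{(i,j)\in E}\big\|(I+L)^{-1}(\mathbf{1}_i-\mathbf{1}_j)\big\|^4 .
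\end{equation}
The norm here is the biharmonic distance of \cite{LRF}, with $I+L$ in place of
$L$. We will show (Theorem \ref{thm:minimax}) that for any
$0<\theta_0<\theta_1<\infty$,
\[
\inf_{\tilde\theta}\ \sup_{\theta_0\le\theta\le\theta_1}
\EE_\theta|\tilde\theta(A)-\theta|\ \asymp\ \frac{1}{\sqrt{1+J(G)}},
\]
with constants that do not depend on $G$. On an infinite graph, convergence of
the series \eqref{eq:J} decides between equivalence and singularity of Cai's
limits (Theorem \ref{thm:dichotomy}). This is an analogue of Kakutani's theorem
for product measures (\cite{Kakutani}).

A large network can therefore carry very little information. On $d$-regular
graphs with $m$ nodes, consistent estimation is always possible if
$d=o(m^{1/3})$, and never possible if $d\ge m^{1/2}$. Both exponents are sharp,
and between them the answer depends on the geometry of the graph. There are
also infinite graphs on which the edges reveal with certainty whether
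$\theta>0$, although no two positive values can be told apart with certainty.

We know of no earlier results on estimation in this model. The closest work is
on estimating the temperature of an Ising model from one sample. Chatterjee
\cite{Chatterjee} proved consistency of Besag's pseudo-likelihood estimator
(\cite{Besag}) for general interaction matrices. Bhattacharya and Mukherjee
\cite{BM} expressed its rate through the growth of the log-partition function,
and showed that estimation is impossible when that function stays bounded.
Dagan, Daskalakis, Dikkala and Kandiros \cite{DDDK} gave upper bounds for
interaction matrices with bounded row sums, and lower bounds under Dobrushin's
condition. Sharp local minimax results in the subcritical regime on
inhomogeneous random graphs appear in \cite{MBCB}. These results concern
exponential families with pair interactions. In Cai's model the log-likelihood
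is a log-determinant, which is nonlinear in $\theta$ and has interactions of
all orders. Our two bounds match with no assumption on the degrees and no
assumption of weak dependence.

Section 2 collects basic estimates. The effect of $\theta$ on one edge is
measured by the biharmonic distance in the random graph $A$, which is not
monotone in $A$. In Section 3 we compare it with the distance in $G$. Section 4
gives the estimator. In Section 5 we prove an entropy inequality that holds on
all graphs when $\beta\le\alpha$, and combine it with the FKG inequality to get
the lower bound on every parameter interval. Section 6 treats infinite graphs
and examples.

\section{The Edge Distribution and the Index $J$}

Throughout, $G=(V,E)$ is a finite or countable simple graph with degrees
$1\le d_i<\infty$. For $e=(i,j)\in E$ let $b_e=\mathbf{1}_i-\mathbf{1}_j$ and
$d_e=\min\{d_i,d_j\}$. Let $S_k=\sum_i d_i^{-k}$. Since
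$S_k=\sum_{(i,j)\in E}(d_i^{-k-1}+d_j^{-k-1})$, we have
\begin{equation}\label{eq:S}
\tfrac12S_k\le\sum_{e\in E}d_e^{-k-1}\le S_k .
\end{equation}
We identify $a\in\{0,1\}^E$ with the set of edges that are present, and write
$a-e$ for $a\setminus\{e\}$. The letter $\Lambda$ always denotes a finite
subset of $E$. For $a\in[0,1]^E$ and $\theta\ge0$ define
\[
L(a)=\sum_{e}a_eb_eb_e^T,\qquad
\Sigma_\theta(a)=(I+\theta L(a))^{-1},\qquad
w_e(a)=\|\Sigma_1(a)b_e\|^2\le2 .
\]
We abbreviate $w_e=w_e(E)$ and $J_\Lambda=\sum_{e\in\Lambda}w_e^2$, so that
$J=\sum_ew_e^2$.

When $G$ is finite, integrating out $X$ gives the edge distribution
\[
\mu_\theta(a)\propto\det(I+\theta L(a))^{-1/2}.
\]
Its expectation is denoted by $\EE_\theta$. Under $\mu_0$ the edges are
independent and present with probability $1/2$. Put
\[
R_e^\theta(a)=\theta\,b_e^T\Sigma_\theta(a-e)b_e\in[0,2\theta],\qquad
r_e^\theta(a)=\sqrt{1+R_e^\theta(a)} .
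\]
By \cite[Proposition 2]{Cai}, the conditional probability of $A_e=1$ given the
other edges is $1/(1+r_e^\theta(A))$. Equivalently, for bounded $g$,
\begin{equation}\label{eq:balance}
\EE_\theta[(1-A_e)g(A)]=\EE_\theta[A_e\,r_e^\theta(A)\,g(A-e)] .
\end{equation}
The function $r_e^\theta(a)$ decreases in $a$, and $\mu_\theta$ satisfies the
FKG inequality (\cite[Lemma 3 and Proposition 4]{Cai}). Also
$r_e^\theta(a)$ increases in $\theta$, so $\mu_s/\mu_t$ is an increasing
function of $a$ when $s<t$. Therefore
\begin{equation}\label{eq:order}
\mu_s\text{ stochastically dominates }\mu_t\quad\text{for }0\le s<t .
\end{equation}

When $G$ is infinite, $\mu_\theta$ denotes the weak limit, as
$\Lambda\uparrow E$, of the edge distributions on the finite graphs $\Lambda$.
These distributions increase with $\Lambda$
(\cite[Corollary 5 and Proposition 6]{Cai}), so the limit does not depend on
the sequence chosen. The matrices become operators on $\ell^2(V)$, and we
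recall the standard reason why they are well defined. A square-summable
solution of $(I+\theta L(a))u=0$ vanishes by the maximum principle. Thus the
vectors $x=(I+\theta L(a))y$ with $y$ finitely supported are dense, and $L(a)$
is essentially self-adjoint. For such $x$,
\[
\Sigma_\theta(a')x-\Sigma_\theta(a)x=\theta\,\Sigma_\theta(a')(L(a)-L(a'))y\to0
\]
as $a'\to a$ coordinatewise. Hence $\Sigma_\theta(a)$ is strongly continuous in
$a$. In particular $r_e^\theta$ is continuous, and \eqref{eq:balance} and
\eqref{eq:order} pass to the limit. So do the matrix inequalities in the rest
of this section.

The positive constants $c$ and $C$, and those implied by $\asymp$, depend only
on a compact interval in $(0,\infty)$ containing the nonzero parameter values
under discussion. They never depend on $G$. For example, the spectral theorem
gives
\begin{equation}\label{eq:spectral}
\|\Sigma_\theta(a)b_e\|^2\asymp w_e(a).
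\end{equation}

For $e,f\in a$ write $Y_{ef}=\theta\,b_e^T\Sigma_\theta(a)b_f$. The
Sherman--Morrison formula reads
\begin{equation}\label{eq:SM}
\Sigma_\theta(a-e)=\Sigma_\theta(a)
+\frac{\theta\,\Sigma_\theta(a)b_eb_e^T\Sigma_\theta(a)}{1-Y_{ee}},
\end{equation}
and it implies
\begin{equation}\label{eq:r}
r_e^\theta(a)=(1-Y_{ee})^{-1/2},\qquad
\Sigma_\theta(a-e)b_e=r_e^\theta(a)^2\,\Sigma_\theta(a)b_e .
\end{equation}

\begin{lem}\label{lem:basic}
Let $\theta>0$ and $0<s<t$.
\begin{enumerate}
\item[(i)] For $e\in a$, we have $r_e^t(a)-r_e^s(a)\asymp(t-s)\,w_e(a)$.
\item[(ii)] For all $a$ and $e$, we have $w_e(a)\ge1/(8d_e^2)$ and
$r_e^\theta(a)-1\ge c/d_e$.
\item[(iii)] For $k=1,\dots,12$, we have
$\EE_\theta R_e^\theta(A)^k\le Cd_e^{-k}$.
\item[(iv)] If $0\le x_e\le2$ and $q=\sum_{e\in\Lambda}x_e^2>0$, then
$\mu_\theta\big(\sum_{e\in A\cap\Lambda}x_e^2<cq\big)\le C/q$.
\end{enumerate}
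\end{lem}

\begin{proof}
The derivative of $\theta/(1+\theta\lambda)$ in $\theta$ is
$(1+\theta\lambda)^{-2}$. Hence
$\partial_\theta R_e^\theta(a)=\|\Sigma_\theta(a-e)b_e\|^2$, and (i) follows
from \eqref{eq:r} and \eqref{eq:spectral}.

With $Q=I+\theta L(a)$ we have $z^TQ^{-1}z=\sup_x (z^Tx)^2/x^TQx$. Taking
$z=b_e$ and $x=\mathbf{1}_i$, where $i$ is an endpoint of $e$ of smaller
degree, gives $b_e^T\Sigma_\theta(a)b_e\ge1/(1+\theta d_e)$. Since
$2w_e(a)\ge(b_e^T\Sigma_1(a)b_e)^2$, this proves (ii).

Let $d_i(a)$ be the degree of $i$ in $a$. Then
\[
x^TQx\ge x_i^2+\sum_{j:(i,j)\in a}\big(x_j^2+\theta(x_i-x_j)^2\big)
\ge x_i^2\Big(1+\frac{\theta\,d_i(a)}{1+\theta}\Big),
\]
so that, for $e=(i,j)$,
\begin{equation}\label{eq:diag}
\theta\,\Sigma_\theta(a)_{ii}\le\frac{1+\theta}{1+d_i(a)},\qquad
\theta\,b_e^T\Sigma_\theta(a)b_e\le\frac{C}{1+d_i(a)}+\frac{C}{1+d_j(a)} .
\end{equation}
The one-edge conditional probabilities are at least
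$p=1/(1+\sqrt{1+2\theta})$, so $\mu_\theta$ dominates independent percolation
with parameter $p$. A binomial variable $B$ with parameters $(d-1,p)$ satisfies
$\EE(1+B)^{-k}\le k!\,(pd)^{-k}$. Applying \eqref{eq:diag} to $A-e$ now gives
(iii). Part (iv) follows from the same domination and Chebyshev's inequality.
\end{proof}

The next lemma bounds the interaction between one edge and all the other edges
that are present. For distinct $e,f\in a$, dropping the superscript $\theta$,
let
\[
\kappa_{ef}(a)=r_e(a)\big(r_f(a-e)-r_f(a)\big).
\]

\begin{lem}\label{lem:kappa}
We have $\kappa_{ef}=\kappa_{fe}\ge0$. If $0\le\theta\le1$, then
\[
\sum_{f\in a-e}\kappa_{ef}(a)\le r_e(a)^2\quad\text{for all }e\in a .
\]
\end{lem}

\begin{proof}
By \eqref{eq:SM}, deleting $e$ increases $Y_{ff}$ by $Y_{ef}^2/(1-Y_{ee})$.
Therefore
\[
r_e(a)\,r_f(a-e)=\big((1-Y_{ee})(1-Y_{ff})-Y_{ef}^2\big)^{-1/2},
\]
which proves the first statement. If $\theta\le1$, every $r_f$ is at most
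$\sqrt3$. The derivative of $(1-y)^{-1/2}$ is half its cube, so
\[
r_f(a-e)-r_f(a)\le\frac{3\sqrt3}{2}\cdot\frac{Y_{ef}^2}{1-Y_{ee}} .
\]
From $\theta\,\Sigma_\theta(a)L(a)\Sigma_\theta(a)\preceq\Sigma_\theta(a)$ we
get $\sum_{f\in a-e}Y_{ef}^2\le Y_{ee}(1-Y_{ee})$. Thus
\[
\sum_{f\in a-e}\kappa_{ef}(a)\le r_e(a)^2\cdot
\frac{3\sqrt3}{2}\,Y_{ee}\sqrt{1-Y_{ee}},
\]
and the maximum of $y\sqrt{1-y}$ on $[0,1]$ is $2/(3\sqrt3)$.
\end{proof}

The degrees locate $J$ within the following range. We will see in Section 6
that both ends are attained up to constants.

\begin{prop}\label{prop:degrees}
For every graph, $S_3/128\le J\le16\,S_2$.
\end{prop}

\begin{proof}
The lower bound follows from Lemma \ref{lem:basic}(ii) and \eqref{eq:S}. For
the upper bound let $\Sigma=\Sigma_1(E)$ and $h_{ke}=(\Sigma b_e)_k$. By the
maximum principle, $0\le\Sigma_{ki}\le\Sigma_{kk}$ and $\sum_k\Sigma_{ki}\le1$.
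By \eqref{eq:diag}, $\Sigma_{kk}\le2/d_k$. Hence
\[
|h_{ke}|\le\frac{2}{d_k},\qquad \sum_k|h_{ke}|\le2,\qquad
\sum_eh_{ke}^2\le\Sigma_{kk}\le\frac{2}{d_k},
\]
where the last bound uses $\Sigma L\Sigma\preceq\Sigma$. It follows that
\[
J=\sum_e\sum_{k,l}h_{ke}^2h_{le}^2
\le2\sum_k\sum_eh_{ke}^2\sum_{l:\,d_l\ge d_k}h_{le}^2
\le2\sum_k\frac{2}{d_k}\cdot\frac{4}{d_k}. \qedhere
\]
\end{proof}

\section{Comparison of the Random Network with the Full Graph}

By Lemma \ref{lem:basic}(i), the sensitivity of an edge to the parameter is
$w_e(A)$. We need to replace this random quantity by $w_e$. An inequality
between two Laplacians is not enough for this purpose, because squaring does
not preserve the order of matrices. Fix $\theta>0$, put
$\bS=(I+\frac{\theta}{2}L)^{-1}$, and measure the error by
\[
D(a)=\sum_{e\in a}
\frac{\|(\Sigma_\theta(a)-\bS)b_e\|^6}{\|\Sigma_\theta(a)b_e\|^2}.
\]

We write $\|\cdot\|_k$ for the Schatten $k$-norm. The noncommutative Khintchine
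inequality (\cite{LP}), together with Kahane's comparison of moments
(\cite[Theorem 4.7]{LT}), gives
\begin{equation}\label{eq:NCK}
\EE\Big\|\sum_f\varepsilon_fM_f\Big\|_6^{12}\le C\Big\|\sum_fM_f^2\Big\|_3^{6}
\end{equation}
for finitely many symmetric matrices $M_f$ and independent uniform signs
$\varepsilon_f$, with an absolute constant. Its use for sums of rank-one
matrices is due to Rudelson \cite{Rudelson}, and the normalization of the edge
vectors below is that of Spielman and Srivastava \cite{SS}.

\begin{lem}\label{lem:D}
For every graph, $\EE_\theta D(A)^2\le CS_3^2$.
\end{lem}

\begin{proof}
Let $a^\Lambda$ equal $a$ on $\Lambda$ and $1/2$ elsewhere, and put
$\Sigma=\Sigma_\theta(a^\Lambda)$. Define $D_\Lambda(a)$ like $D(a)$, with
$\Sigma$ in place of $\Sigma_\theta(a)$ and the sum restricted to
$a\cap\Lambda$. By strong continuity and Fatou's lemma, it is enough to bound
$\EE_\theta D_\Lambda(A)^2$ uniformly in $\Lambda$. All sums over $f$ in this
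proof run over $\Lambda$. Let
\[
v_f=\sqrt\theta\,\bS^{1/2}b_f,\qquad
M=\theta\sum_f(a_f-\tfrac12)b_fb_f^T,\qquad
W=\bS^{1/2}M\bS^{1/2}=\sum_f(a_f-\tfrac12)v_fv_f^T .
\]
We have $\sum_fv_fv_f^T\preceq2(I-\bS)$, so the eigenvalues of the finite-rank
operator $W$ exceed $-1$. Also $\Sigma=\bS^{1/2}(I+W)^{-1}\bS^{1/2}$.

We first prove the deterministic bound
\begin{equation}\label{eq:DW}
D_\Lambda(a)\le C\|W\|_6^6 .
\end{equation}
Put $N=\bS M\Sigma^{1/2}$ and $u_e=\Sigma^{1/2}b_e$. The resolvent identity
gives $(\bS-\Sigma)b_e=Nu_e$. By Jensen's inequality and the Cauchy--Schwarz
inequality,
\[
\|Nu_e\|^6\le\|u_e\|^4\,u_e^T(N^TN)^3u_e,\qquad
\|u_e\|^4=(b_e^T\Sigma b_e)^2\le2\|\Sigma b_e\|^2 .
\]
Since $\theta\sum_{e\in a\cap\Lambda}u_eu_e^T\preceq I$, we obtain
$D_\Lambda(a)\le2\theta^{-1}\|NN^T\|_3^3$. Let $\Pi$ be the spectral projection
of $W$ for the interval $(-1,-1/2)$. Then
\[
NN^T=\bS^{1/2}W^2(I+W)^{-1}\bS^{1/2}
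\preceq2\,\bS^{1/2}W^2\bS^{1/2}+\bS^{1/2}\Pi(I+W)^{-1}\bS^{1/2}.
\]
The last term lies between $0$ and $\Sigma\preceq I$, and its rank is at most
$\operatorname{tr}\Pi\le64\|W\|_6^6$. Therefore
$\|NN^T\|_3\le6\|W\|_6^2$, which proves \eqref{eq:DW}.

It remains to show that $\EE_\theta\|W\|_6^{12}\le CS_3^2$ when $a=A$. For real
$x_f$ and $k\ge1$,
\begin{equation}\label{eq:frame}
\Big\|\sum_fx_fv_fv_f^T\Big\|_k^k\le2^{k-1}\sum_f|x_f|^k\|v_f\|^2 .
\end{equation}
To see this, apply H\"older's inequality to the eigenvalue
$\sum_fx_f(v_f^Tz)^2$ of a unit eigenvector $z$, use $\sum_f(v_f^Tz)^2\le2$,
and sum over an orthonormal eigenbasis. By \eqref{eq:diag} with parameter
$\theta/2$ and $a=E$, we also have $\|v_f\|^2\le C/d_f$.

Order the edges of $\Lambda$, and let $\pi_f$ be the conditional mean of $A_f$
given the preceding edges. Write $W=W'+W''$, where
\[
W'=\sum_f(A_f-\pi_f)v_fv_f^T,\qquad W''=\sum_f(\pi_f-\tfrac12)v_fv_f^T .
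\]
The coefficients of $W'$ are martingale differences in $[-1,1]$. Replacing them
by independent uniform signs, one at a time starting from the last, can only
increase the mean of a convex function. So \eqref{eq:NCK}, \eqref{eq:frame} and
\eqref{eq:S} give
\[
\EE_\theta\|W'\|_6^{12}\le C\Big\|\sum_f\|v_f\|^2v_fv_f^T\Big\|_3^6
\le C\Big(\sum_f\|v_f\|^8\Big)^2\le CS_3^2 .
\]
Finally, $0\le\frac12-\frac{1}{1+r_f}\le R_f$, so Jensen's inequality and Lemma
\ref{lem:basic}(iii) give $\EE_\theta(\frac12-\pi_f)^{12}\le Cd_f^{-12}$. By
\eqref{eq:frame} and Minkowski's inequality,
\[
\big(\EE_\theta\|W''\|_6^{12}\big)^{1/2}\le C\sum_fd_f^{-6}\le CS_3 . \qedhere
\]
\end{proof}

\begin{cor}\label{cor:compare}
For every configuration $a$ and every nonempty $\Lambda$,
\begin{equation}\label{eq:upper}
\sum_{e\in a\cap\Lambda}w_e(a)^2\le C\big(J_\Lambda+D(a)\big)
\end{equation}
and
\begin{equation}\label{eq:lower}
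\sum_{e\in a\cap\Lambda}w_e\,w_e(a)\ge
\frac{c\,\big(\sum_{e\in a\cap\Lambda}w_e^2\big)^2}{J_\Lambda+D(a)} .
\end{equation}
Moreover, $\EE_\theta D(A)^2\le CJ^2$.
\end{cor}

\begin{proof}
For $x,y>0$,
\[
\frac{x^6+y^6}{x^2}\le20y^4+128\,\frac{|x-y|^6}{x^2}.
\]
Indeed, the first term on the right suffices when $y/2\le x\le2y$, and
otherwise $|x-y|\ge\max\{x,y\}/2$. Take $x=\|\Sigma_\theta(a)b_e\|$ and
$y=\|\bS b_e\|$. By \eqref{eq:spectral},
\[
\sum_{e\in a\cap\Lambda}\Big(w_e(a)^2+\frac{w_e^3}{w_e(a)}\Big)
\le C\big(J_\Lambda+D(a)\big).
\]
This contains \eqref{eq:upper}, and it gives \eqref{eq:lower} by the
Cauchy--Schwarz inequality. The last statement follows from Lemma \ref{lem:D}
and Proposition \ref{prop:degrees}.
\end{proof}

\section{An Estimator Based on the One-Edge Conditional Distributions}

By \eqref{eq:balance}, the variable
\[
Z_e^t=A_e\,r_e^t(A)-(1-A_e)
\]
has mean zero when $t$ is the true parameter. Estimating equations built from
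such variables are known as Takacs--Fiksel equations (see \cite{Baddeley}).
Although the edges are positively associated, these variables are negatively
correlated. This gives a variance bound for all $\theta$, which plays the part
of the exchangeable-pair estimate in \cite{Chatterjee}.

\begin{lem}\label{lem:variance}
For $\theta\ge0$ and $x_e\ge0$,
\[
\EE_\theta\Big(\sum_{e\in\Lambda}x_eZ_e^\theta\Big)^2
\le\sqrt{1+2\theta}\,\sum_{e\in\Lambda}x_e^2 .
\]
\end{lem}

\begin{proof}
We can rewrite \eqref{eq:balance} as
\[
\EE_\theta[Z_e^\theta g(A)]=\EE_\theta\big[A_e\,r_e^\theta(A)\,(g(A)-g(A-e))\big].
\]
The choice $g=Z_e^\theta$ gives
$\EE_\theta(Z_e^\theta)^2=\EE_\theta r_e^\theta(A)\le\sqrt{1+2\theta}$. For
$f\ne e$, the choice $g=Z_f^\theta$ gives
$\EE_\theta[Z_e^\theta Z_f^\theta]=-\EE_\theta[A_eA_f\kappa_{ef}(A)]\le0$.
\end{proof}

Now let $G$ be finite and let $\Theta=[\theta_0,\theta_1]$ with
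$0<\theta_0<\theta_1<\infty$. Define
\begin{equation}\label{eq:Psi}
\Psi(t)=\sum_{e\in E}w_eZ_e^t
=\sum_{e\in A}\frac{w_e}{\sqrt{1-t\,b_e^T\Sigma_t(A)b_e}}-\sum_{e\notin A}w_e,
\end{equation}
and let $\hat\theta$ be the smallest minimizer of $|\Psi|$ on $\Theta$. The
function $\Psi$ is continuous and nondecreasing. Thus $\hat\theta$ can be found
by bisection, with one matrix inversion per step and no normalizing constant to
compute.

\begin{prop}\label{prop:estimator}
For every finite graph and every $\theta\in\Theta$,
\[
\EE_\theta|\hat\theta-\theta|\le C(1+J)^{-1/2}.
\]
\end{prop}

\begin{proof}
We may assume $J\ge1$. By Lemma \ref{lem:basic}(i),
\[
c\,|\hat\theta-\theta|\sum_{e\in A}w_e\,w_e(A)
\le|\Psi(\hat\theta)-\Psi(\theta)|\le2|\Psi(\theta)| .
\]
By Lemma \ref{lem:basic}(iv), we have $\sum_{e\in A}w_e^2\ge cJ$ outside an
event of probability at most $C/J$. On that event we use
$|\hat\theta-\theta|\le\theta_1$, and outside it we use \eqref{eq:lower} with
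$\Lambda=E$. This gives
\[
\EE_\theta|\hat\theta-\theta|\le\frac CJ
+\frac{C}{J^2}\,\EE_\theta\big[|\Psi(\theta)|\,(J+D(A))\big].
\]
The last expectation is at most $CJ^{3/2}$, by the Cauchy--Schwarz inequality,
Lemma \ref{lem:variance} and Corollary \ref{cor:compare}.
\end{proof}

\section{An Entropy Inequality and the Minimax Rate}

To show that no estimator has a better rate, we need upper bounds on the
relative entropy $\KL$. For $\xi\subset E\setminus\Lambda$, let
$\gamma_{\Lambda,\theta}^\xi$ be the distribution on configurations equal to
$\xi$ outside $\Lambda$ that satisfies
\[
\gamma_{\Lambda,\theta}^\xi(a-e)=r_e^\theta(a)\,\gamma_{\Lambda,\theta}^\xi(a),
\qquad e\in a\cap\Lambda .
\]
For finite $\xi$ it is given by the determinant weights, and for infinite $\xi$
it is obtained by continuity. Under any measure satisfying \eqref{eq:balance},
it is the conditional distribution of $A$ given $A\setminus\Lambda=\xi$.

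We use the Bochner--Bakry--\'Emery method of Caputo, Dai Pra and Posta
\cite{CDP}, and the four-corner inequality in the proof is theirs. We choose
the weights so that the error terms involve only edges that are present. Lemma
\ref{lem:kappa} then controls them, whatever the degrees are.

\begin{lem}\label{lem:MLSI}
Let $0\le\eta\le1$ and $\gamma=\gamma_{\Lambda,\eta}^\xi$. For every $g>0$ with
$\gamma(g)=1$,
\begin{equation}\label{eq:MLSI}
\gamma(g\log g)\le\mathcal{E}(g):=\sum_a\sum_{e\in a\cap\Lambda}
\gamma(a-e)\,\big(g(a-e)-g(a)\big)\log\frac{g(a-e)}{g(a)} .
\end{equation}
Consequently, for every $\theta\ge0$,
\begin{equation}\label{eq:KL}
\KL(\gamma_{\Lambda,\theta}^\xi\,\|\,\gamma_{\Lambda,\eta}^\xi)
\le\sum_a\gamma_{\Lambda,\theta}^\xi(a)
\sum_{e\in a\cap\Lambda}\big(r_e^\theta(a)-r_e^\eta(a)\big)^2 .
\end{equation}
\end{lem}

\begin{proof}
All edges in this proof belong to $\Lambda$. Let $\nabla_eg(a)$ be the change
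in $g$ when the status of $e$ is switched. Put $\rho_e(a)=r_e^\eta(a)$ if
$e\in a$, and $\rho_e(a)=1$ otherwise. The generator
$\mathcal{G}=\sum_e\rho_e\nabla_e$ is irreducible and reversible for $\gamma$.
Along $g_\tau=\exp(\tau\mathcal{G})g$,
\[
\frac{d}{d\tau}\gamma(g_\tau\log g_\tau)=-\mathcal{E}(g_\tau),\qquad
\frac{d}{d\tau}\mathcal{E}(g_\tau)=-\mathcal{E}_2(g_\tau),
\]
where
\[
\mathcal{E}_2(g)=\gamma\Big(\mathcal{G}g\cdot\mathcal{G}\log g
+\frac{(\mathcal{G}g)^2}{g}\Big)
=\sum_a\sum_{e,f}\gamma(a)\rho_e(a)\rho_f(a)\,\Gamma_{ef}(a)
\]
and
\[
\Gamma_{ef}=\tfrac12\big(\nabla_eg\,\nabla_f\log g+\nabla_fg\,\nabla_e\log g\big)
+\frac{\nabla_eg\,\nabla_fg}{g}.
\]
If $\mathcal{E}_2\ge\mathcal{E}$ for all positive functions, then integration
over $\tau\in[0,\infty)$ gives \eqref{eq:MLSI}.

We need two properties of $\Gamma$. First,
\begin{equation}\label{eq:CS}
\Gamma_{ee}\ge\nabla_eg\,\nabla_e\log g\ge0,\qquad
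2\Gamma_{ef}\le\Gamma_{ee}+\Gamma_{ff}.
\end{equation}
For the last inequality, let $x$ and $y$ be the values of $g$ after switching
$e$ and $f$ respectively. Then
$\Gamma_{ee}+\Gamma_{ff}-2\Gamma_{ef}=(x-y)\log(x/y)+(x-y)^2/g\ge0$.

Second, fix $e\ne f$ and a configuration $a$ containing both. Let
$g_1,\dots,g_4$ be the values of $g$ at the corners $a$, $a-e$, $a-e-f$,
$a-f$, and let $z=g_1g_3/(g_2g_4)$. Expanding, we find that the sum of
$\Gamma_{ef}$ over the four corners is
\[
(g_1+g_3)(\log z+z^{-1}-1)+(g_2+g_4)(z-1-\log z)\ge0 .
\]

The weight $\gamma\rho_e\rho_f$ equals $\gamma(a-e-f)$ at each of the last
three corners. At $a$ it equals $\gamma(a-e-f)-\gamma(a)\kappa_{ef}(a)$.
Therefore the terms of $\mathcal{E}_2(g)$ with $e\ne f$ add up to at least
\begin{align*}
-\sum_a\gamma(a)\sum_{e,f\in a,\ e\ne f}\kappa_{ef}(a)\Gamma_{ef}(a)
&\ge-\sum_a\gamma(a)\sum_{e\in a}\Gamma_{ee}(a)\sum_{f\in a-e}\kappa_{ef}(a)\\
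&\ge-\sum_a\gamma(a)\sum_{e\in a}\rho_e(a)^2\,\Gamma_{ee}(a),
\end{align*}
by \eqref{eq:CS} and Lemma \ref{lem:kappa}. This is canceled by the terms with
$e=f\in a$. The remaining terms, with $e=f\notin a$, add up to at least
$\mathcal{E}(g)$ by \eqref{eq:CS}. This proves \eqref{eq:MLSI}.

For $g=\gamma_{\Lambda,\theta}^\xi/\gamma$ we have
$g(a-e)/g(a)=r_e^\theta(a)/r_e^\eta(a)$. The summand in \eqref{eq:MLSI} is then
$\gamma_{\Lambda,\theta}^\xi(a)\,(r_e^\theta-r_e^\eta)\log(r_e^\theta/r_e^\eta)$.
Since $r_e^\theta,r_e^\eta\ge1$, we obtain \eqref{eq:KL}.
\end{proof}

Only the second measure in \eqref{eq:KL} must have a small parameter. To
compare two large parameters, we compare both with one fixed small parameter
and use monotonicity.

\begin{thm}\label{thm:minimax}
Let $\Theta=[\theta_0,\theta_1]$ with $0<\theta_0<\theta_1<\infty$. There are
constants $c,C>0$, depending only on $\Theta$, such that for every finite graph
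$G$,
\[
\frac{c}{\sqrt{1+J(G)}}\le\inf_{\tilde\theta}\sup_{\theta\in\Theta}
\EE_\theta|\tilde\theta(A)-\theta|\le\frac{C}{\sqrt{1+J(G)}},
\]
where the infimum is over all estimators. The estimator $\hat\theta$ defined by
\eqref{eq:Psi} attains the upper bound. In particular, $\theta$ can be
estimated consistently, uniformly on $\Theta$, along a sequence of graphs $G_n$
if and only if $J(G_n)\to\infty$.
\end{thm}

\begin{proof}
The upper bound is Proposition \ref{prop:estimator}. For the lower bound put
$\eta=\min\{1,\theta_0/2\}$ and $H(t)=\KL(\mu_t\|\mu_\eta)$. By \eqref{eq:KL}
with $\Lambda=E$, Lemma \ref{lem:basic}(i) and Corollary \ref{cor:compare},
\begin{equation}\label{eq:H}
0\le H(t)\le C\,\EE_t\sum_{e\in A}w_e(A)^2\le CJ,\qquad t\in\Theta .
\end{equation}

Write $\ell_{s,t}=\log(\mu_s/\mu_t)$. For $\eta\le s<t\le\theta_1$ and
$e\in a$,
\[
\ell_{s,t}(a)-\ell_{s,t}(a-e)=\log\frac{r_e^t(a)}{r_e^s(a)}\asymp(t-s)\,w_e(a).
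\]
If $s<t$ belong to $\Theta$, then $s-\eta\ge\theta_0/2$. Hence
$C(t-s)\ell_{\eta,s}-\ell_{s,t}$ is an increasing function for a suitable $C$.
By \eqref{eq:order},
\[
\KL(\mu_t\|\mu_s)+\KL(\mu_s\|\mu_t)=(\EE_s-\EE_t)\,\ell_{s,t}
\le C(t-s)\,(\EE_s-\EE_t)\,\ell_{\eta,s}.
\]
We also have the identity
$H(t)-H(s)=\KL(\mu_t\|\mu_s)+(\EE_s-\EE_t)\,\ell_{\eta,s}$. Therefore
\begin{equation}\label{eq:increment}
\KL(\mu_t\|\mu_s)\le C(t-s)\big(H(t)-H(s)\big).
\end{equation}

Divide $\Theta$ into $n$ equal intervals. By \eqref{eq:H}, one of them, say
$[s,t]$, has $H(t)-H(s)\le CJ/n$. Then \eqref{eq:increment} gives
$\KL(\mu_t\|\mu_s)\le CJ/n^2$. Choose $n\asymp\sqrt{1+J}$ so that this is at
most $1/2$. By Pinsker's inequality, the total variation distance between
$\mu_s$ and $\mu_t$ is at most $1/2$. Le Cam's two-point argument now shows
that every estimator satisfies
\[
\EE_s|\tilde\theta-s|+\EE_t|\tilde\theta-t|
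\ge(t-s)\sum_a\min\{\mu_s(a),\mu_t(a)\}\ge\frac{\theta_1-\theta_0}{2n}. \qedhere
\]
\end{proof}

\section{Equivalence and Singularity of the Infinite-Volume Limits}

On an infinite graph, the corresponding question is whether one sample
separates two parameter values with probability one. We work directly with the
limiting distributions, because cutting a finite piece out of $G$ lowers the
degrees at its boundary and can increase $J$.

\begin{thm}\label{thm:dichotomy}
Let $G$ be a countably infinite, locally finite graph without isolated nodes.
\begin{enumerate}
\item[(i)] For $0<s<t$, the measures $\mu_s$ and $\mu_t$ are equivalent if
$J(G)<\infty$, and mutually singular if $J(G)=\infty$.
\item[(ii)] For $t>0$, the measures $\mu_0$ and $\mu_t$ are equivalent if
$\sum_i1/d_i<\infty$, and mutually singular otherwise.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with singularity. Let $0\le s<t$. Suppose that we can find weights
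$x_e\in[0,2]$ such that, as $\Lambda\uparrow E$, we have
$q_\Lambda=\sum_{e\in\Lambda}x_e^2\to\infty$ and
\begin{equation}\label{eq:gap}
\mu_t\Big(\sum_{e\in A\cap\Lambda}x_e\big(r_e^t(A)-r_e^s(A)\big)
\ge c\,q_\Lambda\Big)\to1 .
\end{equation}
The sum in \eqref{eq:gap} equals $\sum_{e\in\Lambda}x_e(Z_e^t-Z_e^s)$. By Lemma
\ref{lem:variance}, the event
$\{\sum_{e\in\Lambda}x_eZ_e^s\le-c\,q_\Lambda/2\}$ then has probability tending
to $1$ under $\mu_t$ and to $0$ under $\mu_s$. So the two measures are
singular.

There are three cases. If $s=0$ and $S_1=\infty$, take $x_e=1/d_e$. If $s>0$
and $S_3=\infty$, take $x_e=1/d_e^2$. In both cases $q_\Lambda\to\infty$ by
\eqref{eq:S}, and $r_e^t(A)-r_e^s(A)\ge cx_e$ for $e\in A$ by Lemma
\ref{lem:basic}(i) and (ii). Thus \eqref{eq:gap} follows from Lemma
\ref{lem:basic}(iv). If $s>0$, $S_3<\infty$ and $J=\infty$, take $x_e=w_e$. By
Lemma \ref{lem:D} with $\theta=t$, we have $D(A)\le J_\Lambda$ with
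$\mu_t$-probability tending to $1$. Now \eqref{eq:gap} follows from
\eqref{eq:lower} and Lemma \ref{lem:basic}(i) and (iv).

For equivalence, we will show that $\mu_\theta$ and $\mu_\eta$ are equivalent
whenever $0\le\eta\le\min\{1,\theta\}$ and
\[
\Delta=\EE_\theta\sum_{e\in A}\big(r_e^\theta(A)-r_e^\eta(A)\big)^2<\infty .
\]
This is sufficient. In (i), take $\eta=\min\{1,s\}$ and $\theta\in\{s,t\}$.
Then $\Delta\le CJ$ by Lemma \ref{lem:basic}(i) and Corollary
\ref{cor:compare}. In (ii), take $\eta=0$ and $\theta=t$. Then
$\Delta\le\sum_e\EE_tR_e^t(A)^2\le CS_1$ by Lemma \ref{lem:basic}(iii).

Let $\nu_\Lambda$ be the distribution obtained by drawing $A$ from $\mu_\theta$
and then redrawing the edges in $\Lambda$ from
$\gamma_{\Lambda,\eta}^{A\setminus\Lambda}$. The chain rule for relative
entropy and \eqref{eq:KL} give $\KL(\mu_\theta\|\nu_\Lambda)\le\Delta$. Let $g$
be an increasing function of finitely many edges, all contained in $\Lambda$.
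Since $r_e^\eta$ is decreasing, Holley's inequality (\cite[Chapter 2]{Grimmett})
shows that $\gamma_{\Lambda,\eta}^\xi(g)$ increases with $\xi$. Together with
\eqref{eq:order}, this gives
\[
\gamma_{\Lambda,\eta}^{\emptyset}(g)\le\nu_\Lambda(g)\le\mu_\eta(g).
\]
The left side tends to $\mu_\eta(g)$ by the definition of $\mu_\eta$. Hence
$\nu_\Lambda\to\mu_\eta$ weakly. By lower semicontinuity,
$\KL(\mu_\theta\|\mu_\eta)\le\Delta$, and so $\mu_\theta\ll\mu_\eta$.

Let $B$ be the set on which $d\mu_\theta/d\mu_\eta$ vanishes. By
\eqref{eq:balance}, switching one edge preserves the null sets of each measure.
So $B$ is invariant under every such switch, up to $\mu_\eta$-null sets.
Suppose that $\mu_\eta(B)>0$. Then $\mu_\eta(\,\cdot\,|B)$ and
$\mu_\eta(\,\cdot\,|B^c)$ both satisfy \eqref{eq:balance} with parameter
$\eta$. Each therefore dominates every $\gamma_{\Lambda,\eta}^\emptyset$, and
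hence dominates $\mu_\eta$. Since $\mu_\eta$ is a mixture of the two with
positive weights, both equal $\mu_\eta$. This is impossible, so
$\mu_\eta(B)=0$ and $\mu_\eta\ll\mu_\theta$.
\end{proof}

Two families of examples show that the degree bounds in Proposition
\ref{prop:degrees} cannot be improved. The complete bipartite graph $K_{d,d}$
is $d$-regular on $2d$ nodes. Its nonzero Laplacian eigenvalues are at least
$d$, so $w_e\le2/d^2$ for every edge. Let $P_d$ consist of two copies of the
complete graph $K_d$ joined by a perfect matching. It is also $d$-regular on
$2d$ nodes. The vector equal to $1$ on one copy and $-1$ on the other has
Laplacian eigenvalue $2$, and projecting onto it gives $w_e\ge2/(9d)$ for each
matching edge. With Proposition \ref{prop:degrees}, we get
\[
J(K_{d,d})\asymp d^{-2},\qquad J(P_d)\asymp d^{-1}.
\]

Now consider a $d$-regular graph with $m$ nodes. By Theorem \ref{thm:minimax}
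and Proposition \ref{prop:degrees}, the minimax error lies between constant
multiples of
\[
\min\Big\{1,\frac{d}{\sqrt m}\Big\}\qquad\text{and}\qquad
\min\Big\{1,\frac{d^{3/2}}{\sqrt m}\Big\}.
\]
Since $J$ is additive over components, disjoint copies of $P_d$ attain the
first rate and disjoint copies of $K_{d,d}$ attain the second. The second rate
also holds for any family of expanders whose nonzero Laplacian eigenvalues are
at least a fixed multiple of $d$. On such graphs consistent estimation is
possible exactly when $d=o(m^{1/3})$. In particular it is impossible on
complete graphs.

Lastly, the infinite graphs $\bigsqcup_{d\ge2}K_{d,d}$ and
$\bigsqcup_{d\ge2}P_d$ have the same degree sequence. On the first, the
distributions $\mu_\theta$ with $\theta>0$ are all equivalent to one another
and singular to $\mu_0$. On the second, they are pairwise singular. Thus no
condition on the degrees alone can replace the condition on $J$ in Theorem
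\ref{thm:dichotomy}(i).

\end{document}
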